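# Connectivity in Stochastic Streams: A Near-Optimal Trade-off between Samples and Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm with $s$ bits of memory receives $t$ independent uniform samples from the edges of a graph with $n$ nodes and $m$ edges. When can it decide whether the graph is connected? Crouch, McGregor, Valiant, and Woodruff showed that $t=\tilde O(m(n/s)^2)$ samples suffice, and asked for lower bounds. We lower the exponent from $2$ to $1+\epsilon$, for any fixed $\epsilon>0$ and any $s$ above a polylogarithmic threshold. We also prove that $t=\Omega(mn/s)$ samples are necessary. Together these results determine the trade-off up to a factor $n^{o(1)}$. The algorithm is based on accelerating random walks with a small cache, restricting them to successively sparser sets of landmarks, and scheduling many such walks on one stream.

**Keywords and phrases** data streams, sample complexity, graph connectivity, random walks

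## 1 Introduction

A monitor attached to a large network often cannot inspect the network. It sees only a stream of interactions, each revealing one random link, and it has too little memory to keep a record for every node. It can compensate by watching for longer. We study how much longer it must watch to learn whether the network is connected.

Formally, $G=(V,E)$ is an unknown simple undirected graph with $V=[n]$ and $|E|=m\ge1$. The algorithm reads $t$ IID uniform samples from $E$ using $s$ bits of memory. This problem was introduced by Crouch, McGregor, Valiant, and Woodruff [5]. Their main connectivity theorem [5, Theorem 9] uses $O(p\log n)$ bits and $\tilde O(mn^2/p^2)$ samples for any $p\le n$. It thus achieves
$$s^2\cdot t=\tilde O(mn^2).$$
This leaves two questions:

1. Must the number of samples grow quadratically in $n/s$?
2. What lower bound applies to all algorithms?

**Samples and Space.** Three problems were studied in [5]: collision probability, rank estimation, and connectivity. The bound $s\cdot t=\tilde\Omega(n)$ conjectured for the first follows from work of Diakonikolas et al. [6]; see also [3]. For the second, Garg, Kothari, and Raz [11] showed that quadratic memory or exponentially many samples are needed. For connectivity we know of no improvement on [5]. Related work simulates short walks in random-order streams [12], and proves space lower bounds for estimating the number of components from $O(m)$ samples [1].

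**Random Access vs. Random Samples.** When the graph can be queried, there are time/space trade-offs based on short walks between random *landmarks*, due to Broder et al. [4], Feige [10], and Kosowski [15]. The algorithm of [5] emulates Feige's. Its exponent $2$ comes from diffusion: on a cycle with $p$ landmarks, a walk takes about $(n/p)^2$ steps to pass from one landmark to the next.

A faster exploration method faces two further obstacles in the sampling model. First, samples cannot be requested or replayed. Second, saving a factor of $p$ requires $p$ independent explorations to share one stream, so they must not crowd onto the same nodes.

**Our Results.** We answer both questions up to a factor $n^{o(1)}$.

1. *Upper Bound.* For any fixed $\epsilon>0$ and $\log^{O(1/\epsilon)}n\le s\le n$, it suffices to take
$$t=\tilde O\big(m\,(n/s)^{1+\epsilon}\big).$$
For $s\ge 2^{O(\log^{2/3}n)}$, we achieve $s\cdot t=mn\cdot 2^{O(\log^{2/3}n)}$. These results are in Section 2.

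2. *Lower Bound.* For all $2n\le m\le n^2/8$, every bounded-error algorithm satisfies
$$s\cdot t=\Omega(mn).$$
We prove this in Section 3.

For example, with polylogarithmic memory the number of samples drops from $mn^2$ to $mn^{1+\epsilon}$. With $\sqrt n$ bits it drops from $mn$ to $mn^{1/2+o(1)}$.

Throughout, $n$ is sufficiently large, logarithms are binary, $\beta=\lceil\log n\rceil$, and $\tilde O$ hides a power of $\log n$ that may depend on $\epsilon$.

## 2 The Upper Bound

We construct sets $V=V_0\supset V_1\supset\dots\supset V_L$, each about $k$ times smaller than the last. On each set we construct a random walk that crosses every cut at a constant rate. A step on $V_{i+1}$ costs only slightly more than $k$ steps on $V_i$, whereas diffusion would cost $k^2$. We stop when $V_L$ fits in memory.

We assume that $m$ is known, and remove this assumption at the end of the section. We also assume that the algorithm can draw exactly from the explicit distributions used below. It makes polynomially many draws, so rounding their probabilities to $O(\log n)$ bits has a negligible effect.

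A *kernel* on a set $U$ is a symmetric stochastic matrix $P$. For $f:U\to\mathbb R$, define
$$\mathcal E_P(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{x,y}P(x,y)(f(x)-f(y))^2,\qquad \operatorname{cut}(P)=\min_{\emptyset\ne A\subsetneq U}\mathcal E_P(1_A).$$
Note that $\mathcal E_P(1_A)=\sum_{x\in A,\,y\notin A}P(x,y)$. A *call* to $P$ at $x$ returns a fresh sample from $P(x,\cdot)$.

Our starting kernel $W$ has $W(x,y)=1/(2m)$ for each edge $\{x,y\}$, with the remaining mass on the diagonal. If $G$ is connected, then $\operatorname{cut}(W)\ge1/(2m)$.

### 2.1 Technique: Emulating Many Adaptive Explorations

Consider a randomized procedure that takes an input node from a set $U'$ and makes adaptive calls to $P$. Its *length* is the maximum number of calls it makes. Its *load* is
$$\max_y\sum_{x\in U'}\mathbb E[\text{number of calls at }y\text{ on input }x].$$
If the calls are themselves implemented by a procedure, then bounds on the lengths multiply. So do bounds on the loads, since the matrices of expected call counts multiply.

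We first show how to answer calls at distinct nodes. The following is [5, Theorem 5]. We include its proof to show that it does not need the edges to be equally likely.

▶ **Lemma 1.** *Calls to $W$ at distinct nodes $x_1,\dots,x_p$ can be answered independently using $O(p\log n)$ bits and $O(1)$ samples in expectation.*

**Proof.** Orient each sample at random, so that the arc $xy$ has probability $W(x,y)$. Suppose $x_1,\dots,x_i$ have been answered, and begin a round by drawing an arc.

- If its tail is not among $x_{i+1},\dots,x_p$, all these nodes stay put and we stop.
- Otherwise the arc is $x_jy$ for some $j>i$. The nodes $x_{i+1},\dots,x_{j-1}$ stay put, and we draw a second arc. If its tail is among $x_{i+1},\dots,x_{j-1}$, then $x_j$ stays put too. If not, $x_j$ moves to $y$.

Fix $j$. Condition on the history before some round with $i<j$, and on $x_j$ being answered in that round. The latter event says that the first tail avoids $x_{i+1},\dots,x_{j-1}$. Let $\theta$ be its probability. The conditioning determines the answers for $x_1,\dots,x_{j-1}$, and $x_j$ moves to $y\neq x_j$ with conditional probability $W(x_j,y)\theta/\theta$. So the answers are independent and correctly distributed.

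If $r$ rounds use a second arc, their first tails have strictly increasing indices. This has probability at most $1/r!$, so the expected number of samples is $O(1)$. ◀

To handle explorations that meet, we use random delays, as in Leighton, Maggs, and Rao [17].

▶ **Theorem 2** (Parallel Emulation). *Suppose a procedure uses $\mu$ bits and has length and load at most an integer $D$ with respect to $W$. It can be run independently on any $p$ distinct inputs using $O(p(\mu+\log(nD)))$ bits and $O(D\log n)$ samples in expectation.*

**Proof.** Give each run an independent uniform delay in $\{0,\dots,D-1\}$. A run with delay $a$ makes its $j$th call in phase $a+j$, so there are at most $2D$ phases.

In a given phase, let $N_y$ be the number of calls at $y$. Split the calls into $\max_yN_y$ groups, each at distinct nodes, and answer the groups in turn using Lemma 1. Each answer has the right distribution conditioned on the delays and all earlier answers. Hence the runs are independent of each other and of the delays.

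It follows that $N_y$ is a sum of independent indicators. Its mean is at most the load divided by $D$, and so at most $1$. Thus $\mathbb E[2^{N_y}]\le e$, and Jensen's inequality gives $\mathbb E[\max_yN_y]\le\log(en)$. Each phase therefore takes $O(\log n)$ samples in expectation. ◀

### 2.2 Cuts and Escaping Walks

We need three elementary facts. In each, $U$ has at most $n$ nodes. The first restores a small cut value to a constant.

▶ **Lemma 3.** *If $w\ge2/\operatorname{cut}(P)$ is an integer, then $P'=((I+P)/2)^w$ has $\operatorname{cut}(P')\ge1/9$. A call to $P'$ has length and load at most $w$ with respect to $P$.*

**Proof.** Let $B=w(I-P)/2$. Since $(1-\theta)^w\le1/(1+w\theta)$ on $[0,1]$, we have $P'\preceq(I+B)^{-1}$. Therefore
$$\mathcal E_{P'}(1_A)\ge\langle1_A,(I-(I+B)^{-1})1_A\rangle=\min_g\Big(\|1_A-g\|_2^2+\tfrac w2\,\mathcal E_P(g)\Big).$$
If $\|1_A-g\|_\infty\ge1/3$, the first term is at least $1/9$. Otherwise $g$ differs by more than $1/3$ on every pair separated by $A$, and the second term is at least $1/9$. The load bound holds because $(I+P)/2$ is doubly stochastic. ◀

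The second fact is a simple form of cut sampling; see Karger [13].

▶ **Lemma 4.** *Suppose edges are added to $U$ in $10\beta$ independent rounds, and each round crosses each fixed cut with probability at least $1-1/e$. The resulting graph is connected with probability at least $1-n^{-4}$.*

**Proof.** Suppose there are $c\ge2$ components before a round. If $j$ of them acquire an outgoing edge, the count falls by at least $j/2$. So the expected new count is at most $0.7c$, and the expectation of $c-1$ shrinks by a factor $0.7$. At the end it is at most $n\cdot0.7^{10\beta}\le n^{-4}$. ◀

For positive integers $r$ and $R$, call $P$ *$(r,R)$-escaping* if $\mathcal E_P(f)\ge\|f\|_\infty^2/R$ for every $f\ge0$ with fewer than $r$ nonzero entries. In electrical terms, the resistance from a node to the outside of any small set is at most $R$.

▶ **Lemma 5.** *Let $P$ be $(r,R)$-escaping.*

*(a) Every real $f$ satisfies $\|f\|_\infty^2\le4R\,\mathcal E_P(f)+4\|f\|_2^2/r$.*

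*(b) From any start, the first $rR$ positions of the $P$-walk include at least $r/64$ distinct nodes with probability at least $1/2$.*

**Proof.** For (a), we may assume that $f\ge0$ and $\|f\|_\infty=1$. If at least $r$ entries exceed $1/2$, the second term is at least $1$. Otherwise, apply the hypothesis to $\max(f-1/2,0)$, whose energy is at most that of $f$.

For (b), let $N=rR$ and $B=(1+1/N)I-P$. Part (a) says that $f(y)^2\le4R\langle f,Bf\rangle$. Taking $f=B^{-1}1_{\{y\}}$ gives $B^{-1}(y,y)\le4R$. Since $B^{-1}=\sum_{j\ge0}(1+1/N)^{-j-1}P^j$, we obtain
$$\sum_{j<N}P^j(y,y)\le4eR\le11R.$$
Let $v_y$ count the visits to $y$ among the first $N$ positions. Then $\mathbb E\sum_yv_y^2\le22RN$, so $\sum_yv_y^2\le44RN$ with probability at least $1/2$. In that event, Cauchy–Schwarz shows that at least $N^2/(44RN)\ge r/64$ nodes are visited. ◀

### 2.3 Technique: Jumping with a Cache

Let $2\le k\le n$ be a power of two, and let $K$ be the least power of two with $K\ge640k\beta$. Set
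$$\tau=90\beta,\qquad\Delta=6\tau,\qquad M=2^{12}\Delta K^2,\qquad Z=\sum_{\ell=1}^M\frac1\ell,$$
$$d=\Big\lceil\sqrt{\log(KM)}\Big\rceil,\qquad R=\big\lceil16Z\Delta\cdot200^d\big\rceil=2^{O(\sqrt{\log k})}\log^{O(1)}n.$$
We use the following Chernoff bound. If $X$ is Poisson, or a sum of independent $[0,1]$ variables, and $\mathbb E X\le\mu$, then $\mathbb P[X\ge6\mu]\le2^{-6\mu}$.

In this subsection and the next, $P$ is a kernel on $U$ with $\operatorname{cut}(P)\ge1/9$ and $|U|\ge128K$.

**A Temporary Sparse Graph.** Let $H$ be the random multigraph on $U$ in which each pair $\{x,y\}$ has an independent Poisson number of edges, with mean $\tau P(x,y)$. Call $H$ *good* if it is connected and has maximum degree at most $\Delta$.

The graph $H$ is a union of $10\beta$ independent graphs with means $9P(x,y)$, so Lemma 4 applies. Each degree is Poisson with mean at most $\tau$. Hence $H$ is good with probability at least $1-1/n$.

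We can reveal $H$ locally. To *open* a node $x$, make a Poisson number of calls to $P$ at $x$, with mean $\tau$. For each answer $y\ne x$ that has not been opened, store an edge $\{x,y\}$. Each pair is decided once, by the endpoint that is opened first. By Poisson splitting and the symmetry of $P$, this has exactly the same distribution as reading adjacency lists from a copy of $H$ drawn in advance.

**The Jump.** At a node of degree at most $\Delta$, the *$H$-walk* takes each incident edge with probability $1/\Delta$ and otherwise stays put. A *jump* from $x$ uses a fresh copy of $H$ and proceeds as follows.

1. Choose a *cap* $r\in\{2,4,\dots,K\}$, each with probability $1/r$. With the remaining probability, set the cap to $0$ and return $x$.
2. Choose $\ell\in[M]$ with probability $1/(\ell Z)$.
3. Run the $H$-walk from $x$ for $\ell$ steps, opening each node on first arrival, including the first and last positions. On reaching an $(r+1)$st distinct node, return $x$ without opening that node. On finding a degree above $\Delta$, also return $x$.
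4. If all $\ell$ steps are completed, return the final node.

Revisiting an opened node requires no calls. On a path, for example, a jump can travel distance about $r$ using only $r$ openings. The mixture of scales is in the spirit of Kleinberg's long-range links [14].

Let $Q(x,y)$ be the probability that a jump from $x$ returns $y$. Fix $H$, $r$, and $\ell$. A trajectory is completed exactly when its reversal would be, and the two have the same probability. So $Q$ is a kernel.

We begin with a quadratic bound for the plain $H$-walk, of the kind proved by Barnes and Feige [2].

▶ **Lemma 6.** *Let $H$ be good and $r\le2K$. From any start, the first $2^{12}\Delta r^2$ positions of the $H$-walk include $r$ distinct nodes with probability at least $1/2$. Hence the expected time to visit $r$ distinct nodes is $O(\Delta r^2)$.*

**Proof.** Let $f\ge0$ have fewer than $64r\le|U|$ nonzero entries. Some path of at most $64r$ edges joins a maximizer of $f$ to a zero of $f$. Cauchy–Schwarz along this path shows that the $H$-walk is $(64r,64\Delta r)$-escaping. Now apply Lemma 5(b). ◀

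The next theorem is the source of our improvement. It shows that jumps reduce the resistance from about $K$ to $R$, whatever the structure of $P$.

▶ **Theorem 7** (Jumps Escape). *The kernel $Q$ is $(K,R)$-escaping, and $\operatorname{cut}(Q)\ge1/R$.*

**Proof.** Fix a good $H$ and a function $f$. For a trajectory $\gamma=(x_0,\dots,x_\ell)$, let $\pi(\gamma)$ be the product of its transition probabilities and $\rho(\gamma)$ its number of distinct nodes. Define
$$\Phi=\sum_{\gamma:\ 1\le\ell\le M,\ \rho(\gamma)\le K}\pi(\gamma)\,\frac{(f(x_0)-f(x_\ell))^2}{\rho(\gamma)\,\ell},$$
where the sum includes all starting nodes.

The cap is at least $\rho(\gamma)$ with probability at least $1/(2\rho(\gamma))$. So the jump conditioned on $H$ gives $f$ energy at least $\Phi/(4Z)$. Since $H$ is good with probability at least $1/2$, the bound $\mathcal E_Q(f)\ge1/R$ will follow from
$$\Phi\ge200^{-d}/(2\Delta).\tag{1}$$

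If $f$ changes by at least $5^{-d}$ along some edge of $H$, that edge alone proves (1). This covers $f=1_A$ and gives the bound on $\operatorname{cut}(Q)$. It remains to prove (1) when $f\ge0$ has maximum $1$, has fewer than $K$ nonzero entries, and changes by less than $5^{-d}$ along every edge.

*A tree of intervals.* Run the $H$-walk $X_0,X_1,\dots$ forever from a node where $f=1$. The *depth-$j$ interval starting at time $\sigma$* is $[\sigma,\sigma')$, where $\sigma'$ is the first later time at which $|f(X_{\sigma'})-f(X_\sigma)|\ge5^{-j}$. The root of our tree is the depth-$0$ interval starting at time $0$. It ends when the walk reaches a zero of $f$, so it is finite almost surely.

Let $I$ be an interval of the tree with depth $j<d$ and start $\sigma$. Put $\delta=5^{-j-1}$, and call $|f(X_a)-f(X_\sigma)|$ the *deviation* at time $a$. We give $I$ two children of depth $j+1$:

- $I'$ starts at $\sigma$.
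- $I''$ starts at the first later time when the deviation is at least $3\delta$.

The deviation is less than $\delta$ throughout $I'$. One step changes $f$ by less than $\delta$, so the deviation at the start of $I''$ is less than $4\delta$. It therefore lies in $(2\delta,5\delta)$ throughout $I''$. Consequently both children lie inside $I$, the child $I'$ precedes $I''$, and
$$|f(X_a)-f(X_b)|>\delta\ge5^{-d}\qquad\text{for all }a\in I',\ b\in I''.\tag{2}$$
The tree has fewer than $2^d$ internal positions $v$. The start $\sigma_v$ of the interval at each position is a stopping time.

*Finding a balanced interval.* Let $\rho(I)$ be the number of distinct nodes visited during $I$, and call $\rho(I)|I|$ the *size* of $I$. Every size is at least $1$.

The root has $\rho<K$. By Lemma 6, it has $|I|\le M$ with probability at least $1/2$. Assume this happens, so that the root has size less than $KM\le2^{d^2}$. Starting at the root, move to a child whenever one has at most $2^{-d}$ times the current size. This cannot be done $d$ times. So we stop at an internal interval $I$ whose children both have more than $2^{-d}$ times its size. Since $|I'|\le|I|$ and $\rho(I'')\le\rho(I)$, it satisfies
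$$\rho(I')\ge2^{-d}\rho(I)\qquad\text{and}\qquad|I''|\ge2^{-d}|I|.\tag{3}$$

*Charging this interval to $\Phi$.* For a time $a$, let
$$\Psi(a)=\sum_b\frac{(f(X_a)-f(X_b))^2}{\rho([a,b])\,(b-a)},$$
summed over $a<b\le a+M$ with $\rho([a,b])\le K$. Let $\sigma_{v,x}$ be the first visit to $x$ at or after $\sigma_v$. This is an almost surely finite stopping time. By the strong Markov property,
$$\mathbb E\sum_{x\in U}\Psi(\sigma_{v,x})=\Phi\qquad\text{for each fixed internal position }v.\tag{4}$$

Now let $v$ be the position of the interval in (3). For each of the $\rho(I')$ nodes $x$ visited during $I'$, we have $\sigma_{v,x}\in I'$. Every $b\in I''$ then appears in the sum $\Psi(\sigma_{v,x})$, with denominator at most $\rho(I)|I|$. By (2) and (3),
$$\sum_x\Psi(\sigma_{v,x})\ge\frac{\rho(I')\,|I''|}{\rho(I)\,|I|}\,25^{-d}\ge100^{-d}.$$
Such a position exists with probability at least $1/2$. Summing (4) over all internal positions gives $2^d\Phi\ge100^{-d}/2$, which implies (1). ◀

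Exploring by a reversible walk has a second benefit: it limits how often any one node is opened.

▶ **Lemma 8.** *A jump, with inputs ranging over $U$, has load $O(\Delta^2K)$ with respect to $P$.*

**Proof.** Fix a node $y$, a good $H$, and a cap $r\ge2$. A jump opens $y$ only if $y$ is among the first $r$ distinct nodes of its walk. Summed over starting nodes, the probability of this is at most $\sum_\gamma\pi(\gamma)$, over all trajectories that end at $y$ and have $\rho(\gamma)\le r$.

By reversal, this sum is the expected time for the walk from $y$ to visit $r+1$ distinct nodes. That is $O(\Delta r^2)$ by Lemma 6, and averaging over the cap gives $O(\Delta K)$. Graphs that are not good add at most $n\cdot(1/n)=1$. Finally, each opening makes $\tau$ calls in expectation. ◀

### 2.4 Restricting the Walk to Landmarks

We now observe the $Q$-walk only when it visits a landmark. This is the random-walk description of a Schur complement, used algorithmically in [9]. Alternating such a restriction with sparsification is familiar from Laplacian solvers [16].

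List $U$ in increasing order and split it into consecutive blocks of $k$ nodes, the last possibly shorter. Give the blocks $K$-wise independent uniform offsets in $\{0,\dots,k-1\}$. A random polynomial of degree less than $K$ over $\mathbb F_{2^\beta}$ provides these offsets from a seed of $K\beta$ bits. In each block, select the node indexed by the offset modulo the block size. The selected nodes form a set $\Lambda$ of size $\lceil|U|/k\rceil$, and each node is selected with probability at least $1/k$.

Let $J=10\beta KR$. A *search* from $x\in U$ makes successive jumps, at least one, until a jump ends in $\Lambda$. It returns that landmark. If this has not happened after $J$ jumps, the search *fails* and returns $x$. Call $\Lambda$ *good* if
$$\sum_{x\in U}\mathbb P[\text{a search from }x\text{ fails}]\le n^{-6}.$$
For $x,y\in\Lambda$, let $S(x,y)$ be the probability that a search from $x$ returns $y$. Reversing the sequence of jumps shows that $S$ is a kernel.

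▶ **Lemma 9.** *The set $\Lambda$ is good with probability at least $1-2n^{-3}$. If it is good, then $\operatorname{cut}(S)\ge1/(800\beta R)$.*

**Proof.** Split positions $1,\dots,J$ of a $Q$-walk into $10\beta$ stretches of length $KR$. By Theorem 7 and Lemma 5(b), these positions include $K/64\ge10k\beta$ distinct nodes except with probability $n^{-10}$.

A fixed set of $K/64$ nodes, with $a_j$ of them in block $j$, avoids $\Lambda$ with probability at most $\prod_j(1-a_j/k)\le e^{-10\beta}\le n^{-10}$. The $Q$-walk is independent of $\Lambda$. So the sum in the definition of goodness has expectation at most $2n^{-9}$, and Markov's inequality gives the first claim.

Now let $\Lambda$ be good, and let $Q'$ be the submatrix of $Q$ on $U\setminus\Lambda$. The row sums of $(Q')^J$ are at most $1/2$. So the eigenvalues of $Q'$ are at most $2^{-1/J}\le1-1/(2J)$. Every $f$ that vanishes on $\Lambda$ thus satisfies $\|f\|_2^2\le2J\,\mathcal E_Q(f)$. For such $f$, Lemma 5(a) gives
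$$\|f\|_\infty^2\le(4R+8J/K)\,\mathcal E_Q(f)\le84\beta R\,\mathcal E_Q(f).\tag{5}$$

Fix $\emptyset\ne A\subsetneq\Lambda$. Let $h(x)$ be the probability that the first landmark on the $Q$-walk from $x$, counting time $0$, lies in $A$. Then $h=1_A$ on $\Lambda$ and $Qh=h$ outside $\Lambda$. Hence
$$\mathcal E_Q(h)=\sum_{x\in A}\big(1-(Qh)(x)\big).$$
The term for $x$ is the probability that a search from $x$ with no limit on its jumps ends in $\Lambda\setminus A$. Therefore $\mathcal E_S(1_A)\ge\mathcal E_Q(h)-n^{-6}$.

If $h$ takes a value in $[1/3,2/3]$, apply (5) to $\min(h,1-h)$, whose energy is at most that of $h$. This gives $\mathcal E_Q(h)\ge1/(756\beta R)$. Otherwise $h$ differs by more than $1/3$ on every pair separated by the set $\{h>2/3\}$, so $\mathcal E_Q(h)\ge\operatorname{cut}(Q)/9\ge1/(9R)$. The claim follows since $R=n^{o(1)}$. ◀

**Overflows.** Two rare events could make a search expensive. We say an *overflow* occurs if an opening asks for more than $\Delta$ calls, or if the caps in one search sum to more than $6J\log K$. The caps are independent, are at most $K$, and have mean $\log K$. By the Chernoff bound, each of these two events has probability at most $n^{-60}$ for a given opening or search.

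Our implementation halts when an overflow occurs. Bounds on length and space refer to this implementation. Kernels and loads refer to the procedures without halting; halting can only reduce a load.

Let $\Gamma=\lceil CR^2\beta^5\rceil$ for a sufficiently large constant $C$. Then $\Gamma=2^{O(\sqrt{\log k})}\log^{O(1)}n$.

▶ **Theorem 10** (One Level). *If $\Lambda$ is good, the kernel $P^+=((I+S)/2)^{1600\beta R}$ on $\Lambda$ has $\operatorname{cut}(P^+)\ge1/9$. With respect to $P$:*

*(a) a call to $P^+$ has length and load at most $k\Gamma$;*

*(b) a search, with inputs ranging over $U$, has length and load at most $k^2\Gamma$.*

*Both use $O(K\Delta\beta)$ bits in addition to the space for one call to $P$.*

**Proof.** The cut bound follows from Lemmas 3 and 9.

A search makes at most $6J\log K$ openings, and so at most $6J\Delta\log K=O(kR\beta^4)$ calls. A call to $P^+$ makes at most $1600\beta R$ searches. This gives both length bounds.

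Next, start one search from each landmark. We claim that the expected total number of jumps made from any node $y$ is at most $1$. This is clear for $y\in\Lambda$. For $y\notin\Lambda$, the expectation is at most the total probability of the $Q$-trajectories that start in $\Lambda$, never return to it, and end at $y$. Their reversals describe disjoint ways for the walk from $y$ to first reach $\Lambda$, which proves the claim.

By Lemmas 3 and 8, the load of $P^+$ is therefore $O(\beta R\cdot\Delta^2K)\le k\Gamma$. If searches start from all of $U$, the expected number of jumps from $y$ is at most $J$, because $Q$ is doubly stochastic. The load is then $O(J\Delta^2K)\le k^2\Gamma$.

A jump stores at most $K\Delta$ edges and discards them when it ends. The only other storage is the seed and a constant number of counters. ◀

### 2.5 Connectivity Algorithm and Analysis

From now on assume $\Gamma\le k$. This holds whenever $k\ge\log^{c_0}n$, for an absolute constant $c_0$. Fix an integer $1\le p\le n$.

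Let $V_0=V$ and $P_0=((I+W)/2)^{4m}$. While $|V_i|>128Kp$, apply the construction above to $(V_i,P_i)$ with a fresh seed, and set $V_{i+1}=\Lambda$ and $P_{i+1}=P_i^+$. Let $L$ be the last index. Since $|V_i|=\lceil n/k^i\rceil$, the stopping rule implies
$$k^L\le n/p.$$

The sets are represented only by their seeds. The set $V_i$ has exactly one node in each consecutive block of $k^i$ elements of $[n]$, found by following $i$ offsets. So we can enumerate $V_i$, and test membership in it, in small space.

A *trial* draws the seeds and then performs two steps, corresponding to the two subproblems in [5].

1. *Ruling out components without landmarks.* For each $i<L$ and each $x\in V_i$, run a search from $x$ for $V_{i+1}$. Reject if any of these searches fails.
2. *Joining the final landmarks.* Keep a union-find structure on $V_L$. Repeat $\tau$ times: call $P_L$ at every $x\in V_L$, and merge $x$ with the answer. Accept if and only if one class remains.

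In both steps, inputs are processed $p$ at a time using Theorem 2. The trial rejects if an overflow occurs. We can now prove the main result.

▶ **Theorem 11.** *There is a constant $c$ such that connectivity can be decided using $s$ bits and $t$ samples in each of the following cases:*

*(a) $\epsilon\in(0,1)$ is fixed, $\log^{c/\epsilon}n\le s\le n$, and $t=\tilde O\big(m(n/s)^{1+\epsilon}\big)$;*

*(b) $2^{c\log^{2/3}n}\le s\le n$, and $t=2^{O(\log^{2/3}n)}\cdot mn/s$.*

*A disconnected graph is always rejected. A connected graph is accepted with probability at least $1-1/n$.*

**Proof.** *Correctness.* By induction, every procedure returns a node in the same component of $G$ as its input. If a trial accepts, then every node of $V_i$ is connected to $V_{i+1}$ for each $i<L$, and $V_L$ lies in one component. So $G$ is connected.

Conversely, suppose $G$ is connected. Lemma 3 gives $\operatorname{cut}(P_0)\ge1/9$. Each $P_i$ depends only on $G$ and the first $i$ seeds. So Lemma 9 and Theorem 10 apply inductively: with probability $1-o(1)$, every landmark set is good and $\operatorname{cut}(P_i)\ge1/9$ for all $i$. Fix such seeds.

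Ignoring overflows, Step 1 rejects with probability at most $Ln^{-6}$. One repetition in Step 2 leaves a fixed cut $A$ uncrossed with probability at most
$$\prod_{x\in A}\big(1-P_L(x,V_L\setminus A)\big)\le e^{-1/9}.$$
Grouping the repetitions in nines and applying Lemma 4, Step 2 rejects with probability at most $n^{-4}$.

The two steps start at most $n^2$ runs. Before its first overflow, a run makes at most $(k\Gamma)^L\le n^2$ openings at each level, and at most as many searches. By a union bound, an overflow has probability $o(1)$.

*Samples.* By Lemma 3 and Theorem 10(a), a call to $P_i$ has length and load at most $D_i=4m(k\Gamma)^i$ with respect to $W$. Apply Theorem 2.

- Level $i$ of Step 1 has $O(n/(k^ip))$ batches, each using $O(k^2\Gamma D_i\beta)$ samples in expectation.
- Step 2 has at most $128K\tau$ batches, each using $O(D_L\beta)$ samples in expectation.

Since $L\le\beta$ and $k^L\le n/p$, the expected total is $O(k^2\beta^3\Gamma^Lmn/p)$.

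We make a trial reject if it exceeds ten times this bound. A connected graph is still accepted with probability at least $1/2$. We run $\beta$ independent trials and accept if any of them does. Since $\beta^4\le k$, on every input the number of samples is
$$O\big(k^3m(n/p)^{1+\eta}\big),\qquad\text{where}\quad\eta=\frac{\log\Gamma}{\log k}=O\Big(\frac1{\sqrt{\log k}}+\frac{\log\log n}{\log k}\Big).$$

*Space.* Each of the $p$ active runs uses $O(K\Delta\beta)$ bits per level. The union-find structure uses $O(Kp\beta)$ bits. The total is $O(pk\beta^4)=O(pk^2)$.

*Parameters.* Take $p=\Theta(s/k^2)$. Since $\eta\le1$, we get $t=O\big(k^7m(n/s)^{1+\eta}\big)$. For (a), choose $k=\Theta(\log^{c'/\epsilon}n)$ for a large constant $c'$, so that $\eta\le\epsilon$. For (b), choose $\log k=\lceil\log^{2/3}n\rceil$, so that $\eta=O(\log^{-1/3}n)$. ◀

**Weighted Graphs and Unknown $m$.** The only property of the edge distribution that we used is that each cut of a connected graph has probability at least $1/m$. For an arbitrary distribution on pairs, let $W(x,y)$ be half the probability of $\{x,y\}$. The same proof then distinguishes a disconnected support from one in which every cut has probability at least $\lambda\ge n^{-O(1)}$, with $\lceil1/\lambda\rceil$ in place of $m$. This covers the weighted interaction graphs that motivate the model in [5].

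In particular, an upper bound on $m$ suffices. The waiting time for a given sampled edge to reappear is geometric with mean $m$. So twice the average of $O(\log n)$ such times lies in $[m,4m]$ with high probability.

## 3 The Lower Bound

We show that an algorithm with little memory cannot notice that one edge has been removed from a known graph. The hard instance resembles Shamir's hide-and-seek problem [19] and the memory-bounded coupon collector of Raz and Zhan [18]. Dinur [7] proves bounded-error lower bounds in the related random-query model of [18]. The use of concentration to limit what a memory state reveals also appears in [6].

Our bound holds even if the algorithm knows $m$, has a free clock, and is not charged for storing its random bits.

▶ **Lemma 12.** *Draw $m$ uniform samples from a set of $m+1$ edges. Let $A_e$ be the event that $e$ is not drawn, and let $\alpha=\mathbb P[A_e]>1/3$. If $\Pi$ is a function of the samples with at most $2^s$ values, then*
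$$\sum_e\mathbb E\Big[\big(\mathbb P[A_e\mid\Pi]/\alpha-1\big)^2\Big]\le7s.$$

**Proof.** The indicators of empty bins are negatively associated [8]. In particular, $\mathbb E\prod_e\exp(\theta_e1_{A_e})\le\prod_e\mathbb E\exp(\theta_e1_{A_e})$ whenever the $\theta_e$ all have the same sign. For such $\theta$, Hoeffding's lemma gives
$$\mathbb E\exp\Big(\sum_e\theta_e(1_{A_e}-\alpha)\Big)\le\exp(\|\theta\|_2^2/8).$$

Condition on a value of $\Pi$ that has probability $\nu>0$, and let $u_e$ be the resulting change in the probability of $A_e$. By Jensen's inequality, $\nu\exp\langle\theta,u\rangle\le\exp(\|\theta\|_2^2/8)$. Apply this with $\theta_e=4\max(u_e,0)$ and with $\theta_e=4\min(u_e,0)$. Together the two bounds give $\|u\|_2^2\le\ln(1/\nu)$.

The average of $\ln(1/\nu)$ over $\Pi$ is at most $s\ln2$. Dividing by $\alpha^2$ completes the proof. ◀

▶ **Theorem 13.** *Let $2n\le m\le n^2/8$. Any algorithm that decides connectivity of $n$-node, $m$-edge graphs with probability at least $2/3$, using $s$ bits and $t$ samples, has $s\cdot t=\Omega(mn)$.*

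**Proof.** Let $q=\lfloor n/2\rfloor$. Take a connected graph with $n-q$ nodes and $m+1-q$ edges, which exists for this range of $m$. Attach $q$ leaves to obtain a graph $G^*$ with $m+1$ edges.

Deleting any of the $q$ leaf edges disconnects $G^*$. Deleting any of the $m+2-n\ge q$ edges outside a fixed spanning tree leaves it connected. So for one of these two sets of edges, call it $F$, the acceptance probabilities on $G^*$ and $G^*-e$ differ by at least $1/6$ for every $e\in F$.

The two input distributions are at total variation distance at most $t/(m+1)$, so $t\ge m/6$. Pad the stream to $T=\lceil t/m\rceil\le7t/m$ blocks of $m$ samples. Let $\Pi_j$ be the memory state after block $j$. By averaging, we can fix the algorithm's random bits so that the distributions of $(\Pi_1,\dots,\Pi_T)$ under $G^*$ and $G^*-e$ have total variation distance at least $1/6$, on average over $e\in F$.

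All probabilities below are under $G^*$. Let $A_{j,e}$ be the event that block $j$ misses $e$, and put
$$\xi_{j,e}=\mathbb P[A_{j,e}\mid\Pi_{j-1},\Pi_j]/\alpha-1.$$
A block conditioned on $A_{j,e}$ is distributed exactly as a block from $G^*-e$. By Bayes' rule, the likelihood ratio of the state sequence is therefore $Y_e=\prod_j(1+\xi_{j,e})$.

For fixed $e$, the $\xi_{j,e}$ are martingale differences. Apply Lemma 12 conditioned on each $\Pi_{j-1}$, and let $e$ be uniform in $F$. This gives
$$\mathbb E\Big(\sum_j\xi_{j,e}\Big)^2=\mathbb E\sum_j\xi_{j,e}^2\le\zeta:=\frac{7sT}q.$$

We also have, pointwise,
$$\max(1-Y_e,0)\le\Big|\sum_j\xi_{j,e}\Big|+4\sum_j\xi_{j,e}^2.$$
This is immediate if some $|\xi_{j,e}|\ge1/2$. Otherwise it follows from $1-Y_e\le-\ln Y_e$ and $\ln(1+\xi)\ge\xi-\xi^2$.

The expectation of the left side is the average total variation distance. So $1/6\le\sqrt\zeta+4\zeta$, which forces $\zeta\ge1/100$. Hence $sT=\Omega(n)$, and $s\cdot t=\Omega(mn)$. ◀

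## 4 Conclusions

For $2n\le m\le n^2/8$ and $2^{c\log^{2/3}n}\le s\le n$, the sample complexity of connectivity with $s$ bits is $mn^{1+o(1)}/s$. Several questions remain open.

1. (The Remaining Factor) Is $s\cdot t=\tilde O(mn)$ achievable? Our recursion loses at least a polylogarithmic factor at each level, so sharpening Theorem 7 would not be enough.
2. (Logarithmic Space) The algorithm of [5] runs in $O(\log n)$ bits, while ours needs a larger power of $\log n$. Do $mn^{1+\epsilon}$ samples suffice with $O(\log n)$ bits?
3. (Other Graph Problems) Does the same trade-off hold for counting components or for testing bipartiteness?
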